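# Critical Sobolev Exponents for a Discrete Approximation of the Hamilton-Jacobi Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The time discretization of the Hamilton-Jacobi equation of discounted optimal control, with $m$ controls in $\mathbb R^n$, is studied for bounded costs which are Hölder continuous of order $\gamma$ only in the $L^p$ norm. For constant velocities which span $\mathbb R^n$ and lie in an open half-space bounded by a hyperplane through the origin, a critical exponent $\sigma$ is found. The approximate solutions converge in $L^p_{\rm loc}$ to the value function if $\gamma p>\sigma$, and may have no limit in measure if $\gamma p<\sigma$. The exponent is $n-1$ if the velocities generate a lattice, and $n(1-1/m)$ for almost every choice of them. For $n\ge2$, one smooth nonconstant velocity is shown to be enough to raise the threshold to $n$.

## 1. Introduction

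The equation

$$\max_{1\le d\le m}\{\lambda u-g^d\cdot\nabla u-f^d\}=0\quad\text{in }\mathbb R^n,\tag{HJ}$$

where $\lambda>0$ and the velocities $g^d$ are bounded and Lipschitz continuous, governs the control problem

$$u(x)=\inf_\alpha J_x(\alpha),\qquad J_x(\alpha)=\int_0^\infty f^{\alpha(t)}(y(t))e^{-\lambda t}\,dt.\tag{CP}$$

Here $\alpha:[0,\infty)\to\{1,\dots,m\}$ is measurable, $y'=g^{\alpha(t)}(y)$ and $y(0)=x$.

Capuzzo Dolcetta [5] approximated (HJ) by

$$\max_{1\le d\le m}\{u^h(x)-(1-\lambda h)u^h(x+hg^d(x))-hf^d(x)\}=0.\tag*{$(\mathrm{HJ})^h$}$$

For bounded costs and $0<h<1/\lambda$, the unique bounded solution is

$$u^h(x)=\min_\alpha J^h_x(\alpha),\qquad J^h_x(\alpha)=h\sum_{k\ge0}(1-\lambda h)^kf^{d_k}(y_k).\tag{1.1}$$

The minimum is taken over the *step controls*, which have a constant value $d_k$ on each interval $[kh,(k+1)h)$. The *nodes* are $y_0=x$, $y_{k+1}=y_k+hg^{d_k}(y_k)$, and dynamic programming provides a minimizer $\alpha_h^*$. For Hölder continuous costs it is proved in [5] that $u^h\to u$ locally uniformly and that $J_x(\alpha^*_h)\to u(x)$.

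The hypotheses of [5] formally admit the Hölder exponent $0$. The scheme is then still meaningful, but the compactness argument for its convergence is lost. We ask here how much regularity of the cost is really needed. We take bounded Borel costs and measure their regularity in the mean:

$$|f^d|\le D,\qquad \|f^d(\cdot+z)-f^d\|_{L^p(\mathbb R^n)}\le D|z|^\gamma\quad(z\in\mathbb R^n),\tag{1.2}$$

with $0<\gamma\le1$ and $1\le p<\infty$. For $\gamma=1<p$ the second condition means that $\nabla f^d\in L^p$. If $\gamma p>n$, the costs have Hölder continuous representatives (see Nikol'skii [12]) and [5] applies.

For general velocities the number $n$ cannot be lowered. For each $n\ge2$ we give $n+1$ smooth velocities, all but one constant, such that the scheme diverges for suitable costs whenever $\gamma p<n$.

For constant velocities it can be lowered, by an amount which depends on their arithmetic. Assume that they span $\mathbb R^n$ and that $0$ is not in their convex hull. Then the critical value of $\gamma p$ for convergence in measure is

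$$\sigma=n-1\ \text{ if the }g^d\text{ generate a lattice},\qquad \sigma=n\Big(1-\frac1m\Big)\ \text{ for almost all }g^1,\dots,g^m.$$

For instance, for almost every such triple of velocities in the plane, the scheme converges for all bounded costs with gradient in $L^p$ if and only if $p\ge4/3$. Adding a redundant control, which leaves (HJ) unchanged, can turn a convergent scheme into a divergent one.

The reason is that a generic scheme reaches about $h^{-m}$ nodes in unit time. It can therefore be steered with precision about $h^{m/n}$, much finer than its step when $m>n$. It can then follow a row of tiny spots of low cost, from which a true trajectory gains nothing.

In Sect. 2 we bound the error in terms of the packing numbers of the set of nodes. Section 3 contains the matching examples, and shows that for $n\ge2$ the controls $\alpha_h^*$ may also fail to be minimizing. The critical exponents and sharp orders of convergence are obtained in Sect. 4.

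Error estimates for Hölder or smoother data go back to Capuzzo Dolcetta-Ishii [6]; for recent ones see de Frutos-Novo [10] and Alla-Mayer [1]. Equations with discontinuous data were studied by Soravia [16] and Camilli-Siconolfi [4]. Monotone schemes converge when a strong comparison principle holds (Barles-Souganidis [2]), and Deckelnick-Elliott [8] and Festa-Falcone [9] proved error bounds for eikonal equations under pointwise conditions on the discontinuities. We know of no earlier result for $(\mathrm{HJ})^h$ under (1.2) with $\gamma p\le n$ and $m\ge2$.

When $m=n=1$ and the velocity is constant, $u^h$ is a weighted Riemann sum. Riemann sums of a bounded measurable function converge almost everywhere along nested grids (Jessen [11]), but not in general (Rudin [13]; see Bourgain [3] for an approach through metric entropy). They always converge in mean, however. The divergence found here is caused by the minimization.

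## 2. An Error Estimate for Constant Velocities

In this section we assume (1.2) and

$$g^1,\dots,g^m\ \text{ are constant and span }\mathbb R^n,\tag{2.1}$$

$$e\cdot g^d\ge1\quad(d=1,\dots,m)\quad\text{for some }e\in\mathbb R^n.\tag{2.2}$$

Condition (2.2) says that $0$ is not in the convex hull of the velocities. It holds whenever one state variable is time.

Throughout the paper $B$ is a fixed ball and $0<h\le\min\{1,1/(2\lambda)\}$. The positive constants $c,C$ may depend on the data and on $B$, but not on $h$, $\rho$, $x$ or the control. We write $J_x(\alpha;F)$ and $J_x^h(\alpha;F)$ when the costs are $F=(F^1,\dots,F^m)$.

Let $\omega\ge0$ be an even mollifier supported in the unit ball, and put $f^d_\rho=f^d*\omega_\rho$. In this section and in all convergence statements, we normalize $f^d$ to equal $\lim_{\rho\to0}f^d_\rho$ wherever this limit exists. This alters $u^h$ only on a null set, since $u^h(x)$ involves only a fixed countable set of translates of $x$.

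Put $N=\lceil1/h\rceil$ and

$$R_h=\Big\{h\sum_dk_dg^d:\ k_d\in\{0,\dots,N\}\Big\}.$$

Let $P_h(\rho)$ be the largest number of points of $R_h$ with mutual distances at least $\rho$. Then $R_h$ is covered by $P_h(\rho)$ balls of radius $\rho$. Define

$$E(h,\rho)=\rho^\gamma\big(hP_h(\rho)\big)^{1/p},\qquad0<\rho\le h.$$

Finally, let $r$ be the rank of the additive group generated by the velocities, so that $n\le r\le m$. We have

$$P_h(h)\ge ch^{-n},\qquad P_h(\rho)\le C\min\{\rho^{-n},h^{-r}\}.\tag{2.3}$$

The first inequality follows by using $n$ linearly independent velocities. The second holds because $R_h$ is bounded, and its points are $h$ times integer combinations of $r$ fixed vectors with coefficients $O(N)$.

**Lemma 2.1.** *Let $0<\rho\le h$, and let $\Phi,\Omega\ge0$ be Borel functions with $\Phi(y)\le\Omega(z)$ whenever $|y-z|\le\rho$. Then every trajectory satisfies*

$$\int_0^\infty\Phi(y(t))e^{-\lambda t/2}dt\le C\rho^{(1-n)/p}\|\Omega\|_p.\tag{2.4}$$

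*Moreover, the function $S\Phi(x)=\sup_\alpha h\sum_k(1-\lambda h)^k\Phi(y_k)$ satisfies*

$$\|S\Phi\|_p\le C\big(hP_h(\rho)\big)^{1/p}\|\Omega\|_p.\tag{2.5}$$

*Proof.* By (2.2), a trajectory spends time at most $C\rho$ in any ball of radius $\rho$. By Hölder's inequality and Fubini's theorem, the $p$th power of the left side of (2.4) is therefore at most

$$C\rho^{-n}\int_0^\infty\int_{|z-y(t)|\le\rho}\Omega(z)^p\,dz\,dt\le C\rho^{1-n}\|\Omega\|_p^p.$$

For $iN\le k<(i+1)N$, the point $y_k-x$ lies in one of $(i+1)^m$ fixed translates of $R_h$. Cover these by balls of radius $\rho$, with centers in a set $Z_i$ of at most $(i+1)^mP_h(\rho)$ points. By (2.2) and $\rho\le h$, each ball contains at most $C$ of the points $y_k-x$ belonging to a given control. Hence

$$S\Phi(x)^p\le Ch\sum_{i\ge0}e^{-\lambda i}\sum_{z\in Z_i}\Omega(x+z)^p.$$

Integration in $x$ gives (2.5). $\square$

**Theorem 2.1.** *Assume (1.2), (2.1), (2.2) and $\gamma p>n-1$. Then the value function $u$ is the uniform limit, as $\rho\to0$, of the viscosity solutions of (HJ) with costs $f_\rho^d$, and*

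$$\|u^h-u\|_{L^p(B)}+\|J_{(\cdot)}(\alpha_h^*)-u\|_{L^p(B)}\le C\sum_{j\ge0}E(h,2^{-j}h).\tag{2.6}$$

*Proof.* Put $\kappa=\gamma-(n-1)/p\in(0,1]$ and $\rho_j=2^{-j}h$. With a large constant $A$, fixed below, set

$$\Omega_\rho(z)=\sum_d\rho^{-n}\int_{|w|\le A\rho}|f^d(z+w)-f^d(z)|\,dw,$$

$$\Phi_\rho(y)=\sum_d\sup_{\rho/2\le\tau\le\rho}|f^d_\tau(y)-f^d_\rho(y)|,\qquad \Psi(y)=h\sum_d\sup_{|y'-y|\le(A-2)h}|\nabla f_h^d(y')|.$$

By Minkowski's inequality, $\|\Omega_\rho\|_p\le C\rho^\gamma$. The kernels $\omega_\tau-\omega_\rho$ and $\rho\nabla\omega_\rho$ have integral zero, are bounded by $C\rho^{-n}$, and vanish outside the ball of radius $\rho$. Subtracting the constant $f^d(z)$ from $f^d$, we find

$$\Phi_\rho(y)\le C\Omega_\rho(z)\ \ (|y-z|\le\rho),\qquad\Psi(y)\le C\Omega_h(z)\ \ (|y-z|\le h).\tag{2.7}$$

By (2.4), every trajectory satisfies

$$\sum_j\int_0^\infty\Phi_{\rho_j}(y(t))e^{-\lambda t}dt\le C\sum_j\rho_j^\kappa\le Ch^\kappa.$$

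Thus $f^d_\rho(y(t))$ converges as $\rho\to0$ for almost every $t$. By the normalization its limit is $f^d(y(t))$, and

$$|J_x(\alpha;f)-J_x(\alpha;f_h)|\le Ch^\kappa.\tag{2.8}$$

For smooth costs the value function is the viscosity solution, so the first assertion follows.

Call a step control $\alpha'$ *close* to $\alpha$ if the functions

$$\xi_d(t)=\int_0^t(\mathbf 1_{\alpha=d}-\mathbf 1_{\alpha'=d})\,ds$$

are bounded in absolute value by $(m+1)h$. A step control is close to itself. Every control has a close step control, by sum-up rounding (see Sager-Bock-Diehl [15]). Indeed, on the $k$th interval choose the index $d$ which maximizes $\xi_d(kh)+\int_{kh}^{(k+1)h}\mathbf 1_{\alpha=d}$. These numbers have sum $h$, so the largest is positive. By induction $\xi_d(kh)>-h$ for all $d$ and $k$, and the claim follows from $\sum_d\xi_d=0$.

Let $\alpha'$ be close to $\alpha$. Let $y$ be the trajectory of $\alpha$, and let $y_k$ be the nodes of $\alpha'$. Since the velocities are constant, we can fix $A$ so that $|y_{[t/h]}-y(t)|\le(A-2)h$. In

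$$J^h_x(\alpha';f_h)=\int_0^\infty(1-\lambda h)^{[t/h]}f_h^{\alpha'(t)}(y_{[t/h]})\,dt$$

replace the discount factor by $e^{-\lambda t}$, from which it differs by at most $Che^{-\lambda t/2}$. Then replace $y_{[t/h]}$ by $y(t)$. The resulting integral differs from $J_x(\alpha;f_h)$ by $\sum_d\int e^{-\lambda t}f^d_h(y(t))\xi_d'(t)\,dt$, which we integrate by parts. These three steps and (2.4) give

$$|J_x(\alpha;f_h)-J_x^h(\alpha';f_h)|\le Ch+C\int_0^\infty\Psi(y(t))e^{-\lambda t}dt\le Ch^\kappa.\tag{2.9}$$

For almost every $x$, we have $f^d_\rho\to f^d$ at all the nodes that can be reached from $x$. For such $x$,

$$|J_x^h(\alpha';f)-J_x^h(\alpha';f_h)|\le\sum_jS\Phi_{\rho_j}(x).$$

Hence every close pair satisfies $|J_x(\alpha)-J^h_x(\alpha')|\le\Delta(x)$, where $\Delta=Ch^\kappa+\sum_jS\Phi_{\rho_j}$. It follows that $|u^h-u|\le\Delta$ and $0\le J_x(\alpha_h^*)-u(x)\le2\Delta(x)$. By (2.5) and (2.7),

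$$\|\Delta\|_{L^p(B)}\le Ch^\kappa+C\sum_j\big(hP_h(\rho_j)\big)^{1/p}\|\Omega_{\rho_j}\|_p.\tag{2.10}$$

Since $h^\kappa\le CE(h,h)$ by (2.3), this proves (2.6). $\square$

## 3. Construction of the Examples

In this section the velocities are bounded and Lipschitz continuous, and (2.2) is not needed. We assume that those which are constant span $\mathbb R^n$, and that $g^1,g^2$ are constant and linearly independent over $\mathbb Q$. If $n\ge2$ we number the velocities so that $g^1,g^2$ are not parallel. Steps are taken so small that the maps $x\mapsto x+hg^d(x)$ are bi-Lipschitz.

We use costs for which (CP) can be solved exactly. For $\phi\in C_c^\infty(\mathbb R^n)$ put $\mathcal L^d\phi=\lambda\phi-g^d\cdot\nabla\phi$. Then, for all initial points and controls,

$$J_x(\alpha;\mathcal L\phi)=\phi(x),\qquad|J^h_x(\alpha;\mathcal L\phi)-\phi(x)|\le C_\phi h.\tag{3.1}$$

The equality follows by differentiating $e^{-\lambda t}\phi(y(t))$. The inequality follows by summing

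$$\phi(y_k)-(1-\lambda h)\phi(y_{k+1})=h\mathcal L^{d_k}\phi(y_k)+O(h^2)$$

with weights $(1-\lambda h)^k$.

Fix $T>0$. A triple $(h,\rho,K)$ with $0<\rho\le h$ will be called *admissible* if there is a set $Z$ of at most $K$ points with the following property: from every $x\in B$, some step control leads to within $2\rho$ of $Z$ in at most $T/h$ steps. The *strength* of the triple is

$$\varepsilon=\rho^\gamma\Big(\frac h{K\rho^n}\Big)^{1/p}.$$

**Lemma 3.1.** *Assume (2.1) and let $T=4m$. For all $0<\rho\le h$ there is an admissible triple $(h,\rho,K)$ of strength $cE(h,\rho)$.*

*Proof.* We use the covering argument of Ruzsa [14]. The open $\rho$-neighborhood $W$ of $R_h$ lies in a fixed ball and has measure at least $c\rho^nP_h(\rho)$. Choose a maximal set $Z_0\subset B$ such that the sets $z+W$, $z\in Z_0$, are disjoint. It has at most $K=C/(\rho^nP_h(\rho))$ points.

Let $x\in B$. By maximality, there are $z\in Z_0$ and $k_d,k_d'\in\{0,\dots,N\}$ with

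$$\Big|x+h\sum_d(k_d-k'_d)g^d-z\Big|<2\rho.$$

Using each control $d$ exactly $N+k_d-k_d'$ times, we arrive within $2\rho$ of $Z=Z_0+hN\sum_dg^d$. This takes at most $2mN\le4m/h$ steps. $\square$

**Lemma 3.2.** *There are a ball $B'$ and constants $c,C$ with the following property. Let $\eta\in C_c^\infty(B')$, $0\le\eta\le1$ and $\int\eta\ge|B'|/2$. Let $(h,\rho,K)$ be admissible, of strength $\varepsilon$, with $h$ small enough in terms of $\eta$. Then there is a smooth function $\phi$ such that*

$$\operatorname{supp}\phi\subset\operatorname{supp}\eta,\qquad|\operatorname{supp}\phi|\le C\rho^{\gamma p}\varepsilon^{-p},\qquad|\nabla^i\phi|\le C\rho^{1-i}\quad(i=0,1,2),\tag{3.2}$$

$$\min_\alpha J^h_x(\alpha;\mathcal L\phi)\le-c\quad\text{for all }x\in B.\tag{3.3}$$

*Proof.* After discarding useless points, we may assume that $Z$ lies in a fixed ball. Take a basis of $\mathbb R^n$ made of constant velocities. Choose $w$ so that $b-z$ has positive coordinates in this basis whenever $z$ is in that ball and $|b-w|\le1$.

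Rounding these coordinates to multiples of $h$ gives a sequence of constant steps which carries $z$ to within $Ch$ of $b$. These steps translate the $2\rho$-neighborhood of $z$ rigidly. So, replacing $T$ by a fixed larger $T'$, we may assume that $Z$ lies within $Ch$ of any prescribed point $b$ with $|b-w|\le1$.

Let $B'$ be the unit ball centered at $w+ag^1$. Here $a>1+2/|g^1|$ is so large that $B'$ cannot be reached from $B$ in at most $T'/h+3$ steps. By Fubini's theorem we can prescribe $b$ so that

$$\int_0^\infty\eta(b+tg^1)\,dt\ge c.\tag{3.4}$$

Next choose $\ell\in\mathbb R^n$ with

$$q:=\ell\cdot g^1\in\mathbb N,\qquad q\ge h/\rho,\qquad|\ell|\le Ch/\rho,\qquad\ell\cdot g^2\in[\tfrac14,\tfrac13]+\mathbb Z.$$

If $g^1,g^2$ are not parallel, solve $\ell\cdot g^1=\lceil h/\rho\rceil$, $\ell\cdot g^2=\frac14$ in their span. If $g^2=\theta g^1$ with $\theta$ irrational, take $\ell=qg^1/|g^1|^2$. A suitable $q$ exists because the integers $q$ with $q\theta\in[\frac14,\frac13]+\mathbb Z$ have bounded gaps.

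Put $Y=Z+\{0,1,2,3\}hg^2+\mathbb Zhg^1$. Let $\psi$ be the convolution of $\omega_\rho$ with the indicator function of the $4\rho$-neighborhood of $Y$, and define

$$\phi(x)=\rho\,\eta(x)\psi(x)\sin(2\pi\ell\cdot x/h).$$

The support of $\phi$ is covered by $CK/h$ balls of radius $5\rho$, and $K\rho^n/h=\rho^{\gamma p}\varepsilon^{-p}$. Thus (3.2) holds as soon as $h^i|\nabla^i\eta|\le1$ for $i=1,2$.

Starting from $x\in B$, go to within $2\rho$ of $Z$. Making $0,1,2$ or $3$ further steps with control $2$ produces values of the phase $\ell\cdot y/h$ which leave no gap longer than $\frac13$ in $\mathbb R/\mathbb Z$. We can therefore reach a node $y$ with

$$\operatorname{dist}(y,Y)\le2\rho,\qquad|y-b|\le Ch,\qquad\cos(2\pi\ell\cdot y/h)\ge\tfrac12.$$

No cost has been incurred so far, since $B'$ has not been reached.

From now on use control $1$. Near each subsequent node $\psi\equiv1$, and the phase is unchanged modulo $1$. Hence

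$$\mathcal L^1\phi(y+khg^1)\le-\pi\,\eta(y+khg^1)+C\rho\|\eta\|_{C^1}.$$

The discount factor is bounded below while the nodes are in $B'$. Also, $h\sum_{k\ge0}\eta(y+khg^1)$ differs from the integral in (3.4) by at most $Ch\|\eta\|_{C^1}$. This gives (3.3) for small $h$. $\square$

**Theorem 3.1.** *Let $(h_j,\rho_j,K_j)$ be admissible triples with strengths $\varepsilon_j$, and let $h_j\to0$.*

*(i) Suppose that $\varepsilon_j\to\infty$, or that $\gamma<1$ and $\inf\varepsilon_j>0$. Then there are compactly supported costs satisfying (1.2), with a Lipschitz value function $u$, and steps $h_j'\to0$, such that along a subsequence*

$$\limsup_ju^{h_j}(x)\le u(x)-c,\qquad\lim_ju^{h'_j}(x)=u(x)\qquad\text{for a.e. }x\in B.\tag{3.5}$$

*In particular, $u^h$ has no limit in measure on $B$.*

*(ii) Suppose that $\gamma<1$, $\varepsilon_j\to0$ and $\varepsilon_j/h_j\to\infty$. Then there are continuous costs satisfying (1.2), with $u\in C^1$, such that $u^{h_j}\le u-c\varepsilon_j$ on $B$ along a subsequence.*

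*Proof.* If $\phi$ satisfies (3.2), then $\mathcal L^d\phi$ is bounded by $C$ and has Lipschitz constant at most $C/\rho$. Therefore

$$\|\mathcal L^d\phi(\cdot+z)-\mathcal L^d\phi\|_p\le C\varepsilon^{-1}\rho^\gamma\min\{1,|z|/\rho\}.\tag{3.6}$$

We shall choose subsequences with $\rho_j\le\rho_{j-1}/2$. For $\gamma<1$ this gives

$$\sum_j\rho_j^\gamma\min\{1,|z|/\rho_j\}\le C|z|^\gamma.\tag{3.7}$$

(i) We select triples, relabeled by $j$, and functions $\phi_j$ by induction. Suppose that those of index less than $j$ have been chosen, and put $U_j=\sum_{i<j}\phi_i$. Take $h_j'\le1/j$ with $C_{U_j}h_j'\le1/j$.

Next take $\delta_j>0$ with the following property. A Borel set of measure at most $2\delta_j$ can be reached by time $j$, with step $h_j'$ or (if $j>1$) with step $h_{j-1}$, only from a set of initial points of measure at most $2^{-j}$. This is possible because only finitely many bi-Lipschitz maps are involved. We also require $\delta_1\le|B'|/8$ and $\delta_j\le\delta_{j-1}/2$.

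The supports already constructed have total measure at most $\sum_{i<j}\delta_i\le|B'|/4$. So there is a function $\eta$ as in Lemma 3.2 whose support is disjoint from them. Apply the lemma to a triple so far along the sequence that

$$h_j\le h_j',\qquad\rho_j\le\rho_{j-1}/2,\qquad|\operatorname{supp}\phi_j|\le\delta_j,$$

and, if $\gamma=1$, also $\varepsilon_j\ge2^j$. This completes the induction.

Set $f^d=\sum_j\mathcal L^d\phi_j$ pointwise. These costs are bounded, because the supports are disjoint. They satisfy (1.2) by (3.6), together with (3.7) if $\gamma<1$ and with $\sum\varepsilon_j^{-1}<\infty$ if $\gamma=1$. By (3.1) and dominated convergence, every control has cost $\sum_j\phi_j(x)$. Thus $u=\sum_j\phi_j$, which is the uniform limit of the uniformly Lipschitz functions $U_j$.

The set $X_j=\bigcup_{i\ge j}\operatorname{supp}\phi_i$ has measure at most $2\delta_j$. By the Borel-Cantelli lemma, for almost every $x$ and all large $j$, it cannot be reached from $x$ by time $j$ with step $h_j'$ or $h_{j-1}$. For such $x\in B$, (3.1) and (3.3) give

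$$|u^{h_j'}(x)-U_j(x)|\le\frac1j+Ce^{-\lambda j},\qquad u^{h_j}(x)\le U_j(x)+\frac1j-c+Ce^{-\lambda j}.$$

This proves (3.5).

(ii) Use one function $\eta$ throughout, and put $U_j=\sum_{i<j}\varepsilon_i\phi_i$. Choose the triples successively so that

$$\rho_j\le\rho_{j-1}/2,\qquad\varepsilon_j\le\varepsilon_{j-1}/j,\qquad C_{U_j}h_j\le\varepsilon_j/j.$$

The series $u=\sum_j\varepsilon_j\phi_j$ converges in $C^1$. The continuous costs $f^d=\mathcal L^du$ have value function $u$, and they satisfy (1.2) by (3.6) and (3.7). On $B$, (3.1) and (3.3) give

$$u^{h_j}\le U_j+\frac{\varepsilon_j}j-c\varepsilon_j+C\sum_{i>j}\varepsilon_i.$$

Both the last sum and $|u-U_j|\le C\sum_{i\ge j}\varepsilon_i\rho_i$ are $o(\varepsilon_j)$. The assertion follows. $\square$

**Remark 3.1.** Changing the costs on a null set changes each $u^h$ only on a null set. Hence no choice of representatives, and no other notion of solution of (HJ), can restore convergence in (i). Under the hypotheses of Theorem 2.1 the normalization does not change $J_x$ either, by (2.8) and the identity $f^d_\rho=\mathcal L^d(u*\omega_\rho)$.

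In these examples every control is optimal. A smooth perturbation makes the scheme select wrong controls.

**Proposition 3.1.** *In case (i) of Theorem 3.1, let $n\ge2$ and let all the velocities be constant. Then there are costs satisfying (1.2) such that, along a subsequence,*

$$\liminf_jJ_x(\alpha^*_{h_j})\ge\inf_\alpha J_x(\alpha)+c\qquad\text{for a.e. }x\in B.$$

*Proof.* In Lemma 3.2 take $a$ so large that the half-lines from $B$ in the direction $g^2$ miss the concentric ball $3B'$. Let $\zeta\in C_c^\infty(3B')$ satisfy $0\le\zeta\le1$ and $\zeta=1$ on $2B'$. Add $\tau\zeta$ to all the costs of Theorem 3.1(i). Since the $\phi_j$ vanish on $B$, the new cost of a control from $x\in B$ is

$$\tau\int_0^\infty\zeta(y(t))e^{-\lambda t}dt.$$

Its infimum is $0$, attained by the constant control $2$.

The perturbation raises $u^h$ by at most $\tau/\lambda$. Fix $\tau>0$ small. Then (3.5) shows that the new solutions satisfy $u^{h_j}(x)\le-c/2$ for almost every $x\in B$ and all large $j$. The new costs are at least $-C\mathbf 1_{B'}$, so the optimal nodes satisfy

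$$h_j\sum_k(1-\lambda h_j)^k\mathbf 1_{B'}(y_k)\ge c'>0.$$

These nodes lie on the true trajectory of $\alpha^*_{h_j}$, which stays in $2B'$ during each step that begins in $B'$. Hence $J_x(\alpha^*_{h_j})\ge\tau c'/2$. $\square$

## 4. The Critical Exponent

For velocities satisfying (2.1), define

$$\sigma=\inf\Big\{s>0:\ \lim_{h\to0}\ h\sup_{0<\rho\le h}\rho^sP_h(\rho)=0\Big\}.\tag{4.1}$$

**Theorem 4.1.** *Assume (2.1) and (2.2). Then $n-1\le\sigma\le n(1-1/r)$, and the following hold.*

*(i) If $\gamma p>\sigma$, then for all costs satisfying (1.2) the left side of (2.6) is $O(h^\delta)$ for some $\delta>0$.*

*(ii) If $\gamma p<\sigma$, there are costs satisfying (1.2) for which $u^h$ has no limit in measure on $B$. If also $n\ge2$, the conclusion of Proposition 3.1 holds.*

*Proof.* Let $M_s(h)$ be the quantity whose limit is taken in (4.1). It is nonincreasing in $s$. For $0<s\le n$, (2.3) gives

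$$ch^{1+s-n}\le M_s(h)\le Ch^{1-r+rs/n},$$

and the bounds on $\sigma$ follow.

If $\sigma<s<\gamma p$, then $E(h,\rho)^p\le\rho^{\gamma p-s}M_s(h)$. So the sum in (2.6) is $O(h^{\gamma-s/p})$.

If $\gamma p<s<\sigma$, there are $\rho_j\le h_j\to0$ with $h_j\rho_j^sP_{h_j}(\rho_j)\ge c$. Then $E(h_j,\rho_j)^p\ge c\rho_j^{\gamma p-s}\to\infty$. Since $\sigma>0$ forces $r\ge2$, two of the velocities are independent over $\mathbb Q$. Lemma 3.1, Theorem 3.1(i) and Proposition 3.1 now apply. $\square$

We call the velocities *well separated* if, for some $c\in(0,1]$,

$$P_h(ch^{r/n})\ge ch^{-r}\quad\text{along a sequence }h\to0.\tag{4.2}$$

**Proposition 4.1.** *Velocities which generate a lattice in $\mathbb R^n$ are well separated, with $r=n$. If $s$ further velocities are added to them, then for almost every choice the enlarged family is well separated, with $r=n+s$. In particular, almost every family of $m\ge n$ constant velocities is well separated, with $r=m$.*

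*Proof.* The first assertion is contained in (2.3). For the second we use the classical argument which shows that singular systems of linear forms have measure zero (see Cassels [7, Chap. V]).

Let $\Lambda$ be the lattice generated by $n$ linearly independent original velocities. Let the new velocities $\theta_1,\dots,\theta_s$ be independent and uniformly distributed modulo $\Lambda$. For each $k\in\mathbb Z^s\setminus\{0\}$, the sum $\sum k_i\theta_i$ is also uniformly distributed modulo $\Lambda$. Hence the event

$$\operatorname{dist}\Big(\sum_ik_i\theta_i,\Lambda\Big)<aN^{-s/n}\quad\text{for some }k\text{ with }0<|k|_\infty\le N$$

has probability at most $Ca^n$. By Fatou's lemma, the same bound holds for the probability that it occurs for all large $N$.

Letting $a\to0$, we see that almost surely there is an $a>0$ for which the event fails for infinitely many $N$. For these $N$ and $h=1/N$, the $n+s$ velocities in question produce $(N+1)^{n+s}$ points of $R_h$ with mutual distances at least $ch^{(n+s)/n}$. Since $r\le n+s$, this and (2.3) give $r=n+s$ and (4.2). The last assertion follows by Fubini's theorem. $\square$

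**Theorem 4.2.** *Assume (2.1), (2.2), (4.2) and $r\ge2$, and put*

$$\beta=\frac{r\gamma}n-\frac{r-1}p.$$

*Then $\sigma=n(1-1/r)$, and the following hold for costs in the class (1.2).*

*(i) If $\sigma<\gamma p<n$, the left side of (2.6) is $O(h^\beta)$. If also $\gamma<1$, there are continuous costs, with $u\in C^1$, such that $u-u^h\ge ch^\beta$ on $B$ along a sequence $h\to0$.*

*(ii) If $\gamma p=\sigma$ and $\gamma<1$, there are costs for which $u^h$ has no limit in measure on $B$.*

*(iii) If $\gamma=1$, $p=\sigma$ and $r>n$, the left side of (2.6) tends to $0$.*

*Proof.* Let $\gamma p<n$. By (2.3),

$$E(h,\rho)\le C\min\{h^{1/p}\rho^{\gamma-n/p},\ h^{(1-r)/p}\rho^\gamma\}.$$

The two expressions agree at $\rho=h^{r/n}$. Summing a geometric series on each side of this value, we obtain

$$\sum_jE(h,2^{-j}h)\le Ch^\beta.\tag{4.3}$$

Along the sequence in (4.2), $E(h,ch^{r/n})$ lies between two positive multiples of $h^\beta$. Likewise $M_s(h)\ge ch^{1-r+rs/n}$ along this sequence, which gives the value of $\sigma$.

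In case (i) we have $0<\beta<\gamma/n$. So the assertions follow from Theorem 2.1, Lemma 3.1 and Theorem 3.1(ii). In case (ii) we have $\beta=0$, and Theorem 3.1(i) applies.

In case (iii), $p\ge1$ forces $n\ge2$, so $p>n-1\ge1$ and $\nabla f^d\in L^p$. Since $\omega$ is even, the kernels $\omega_\tau-\omega_\rho$ annihilate affine functions. In the function $\Omega_\rho$ used to bound $\Phi_\rho$, we may therefore replace the integrand by

$$|f^d(z+w)-f^d(z)-w\cdot\nabla f^d(z)|.$$

By continuity of translations in $L^p$, we then have $\|\Omega_\rho\|_p=o(\rho)$. The conclusion follows from (2.10) and (4.3) with $\beta=0$. $\square$

**Remark 4.1.** The critical exponent is not determined by the equation. Take velocities which generate a lattice and satisfy (2.2), and whose convex hull has interior points. Add one more velocity from that hull. For almost every choice, $\sigma$ rises from $n-1$ to $n^2/(n+1)$.

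Let $\gamma p$ lie strictly between these numbers. The costs of Theorem 3.1(i) have the form $f^d=\lambda u-g^d\cdot V$, with $V$ independent of $d$. So the new pair $(g^d,f^d)$ is a convex combination of the old ones, and (HJ) is the same at every point with or without the new control. Without it the scheme converges to $u$ in $L^p_{\rm loc}$, and with it the scheme diverges.

We finally show that for variable velocities the threshold $n$ cannot be lowered, even when (2.2) holds.

**Theorem 4.3.** *Let $n\ge2$, and let $g^1,\dots,g^n$ be the coordinate vectors. Let $g^{n+1}$ be a smooth, bounded, Lipschitz field with components at least $\frac12$, such that $g^{n+1}(x)=x$ near $\mathbf1=(1,\dots,1)$. Let $B=\{|x|<\frac12\}$. Whenever $\gamma p<n$, there are costs satisfying (1.2) for which (3.5) holds along suitable sequences of steps.*

*Proof.* Fix an integer $M>1/(n-\gamma p)$. We show that $(h,h^M,1)$ is admissible for small $h$, with a fixed $T$. Its strength $h^{(1-M(n-\gamma p))/p}$ tends to infinity, so Theorem 3.1(i) will apply.

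From $x\in B$, the first $n$ controls lead in bounded time to a point $x'$ with $|x'-\mathbf1|_\infty\le h$. Put

$$I=2M,\qquad\nu=\lceil h^{-1/2}\rceil,\qquad Q=(1+h)^\nu.$$

For small $h$ we have $h^{1/2}\le Q-1\le2h^{1/2}$.

Near $\mathbf1$, making $\nu$ steps with control $n+1$ multiplies the state by $Q$. Alternating such blocks with translations, we can reach

$$Q^Ix'+h\sum_{i=0}^Ic_iQ^i\tag{4.4}$$

for any vectors $c_i$ with nonnegative integer entries of size $O(\nu)$. This takes $O(\nu)$ steps, so the nodes stay within $O(h^{1/2})$ of $\mathbf1$.

Expand the bounded vector $v=Q^I(\mathbf1-x')/h$ in powers of $Q-1$, by taking integer parts successively. This gives

$$v=\sum_{i=0}^Ib_i(Q-1)^i+O(h^M),\qquad b_i\in\mathbb Z^n,\quad|b_i|\le C\nu.$$

The sum equals $\sum_ia_iQ^i$, where $a_i\in\mathbb Z^n$ and $|a_i|_\infty\le C_0\nu$ for an integer $C_0$ independent of $x$ and $h$. With $c_i=a_i+C_0\nu\mathbf1$, the point (4.4) becomes

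$$\Big(Q^I+hC_0\nu\sum_{i=0}^IQ^i\Big)\mathbf1+O(h^{M+1}).$$

The first term does not depend on $x$. This proves admissibility. $\square$

**Remark 4.2.** Condition (2.2) cannot be omitted from Theorem 4.1 either. Take the lattice velocities $\pm e_1,\dots,\pm e_n$, and choose $\chi\in C_c^\infty(\mathbb R^n)$ equal to $-x_1^2/2$ near $[0,2]^n$. Given $\eta$ as in Lemma 3.2, pick $b$ with $\eta(b)>0$ and put $\phi(x)=h\chi((x-b)/h)$.

From any point of $B$, a shortest lattice path reaches $b+[0,h]^n$ in bounded time and at cost $O(h)$. If it then alternates $e_1$ and $-e_1$, two consecutive values of $\mathcal L^d\phi$ have sum $-1+O(h)$. Thus (3.2) and (3.3) hold for small $h$, with $\rho=h$ and $\varepsilon=h^{\gamma-n/p}$. The proof of Theorem 3.1(i) uses only these two properties of the triples. It gives divergence for $\gamma p<n$, and also for $\gamma p=n$ if $\gamma<1$.

## References

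1. Alla A, Mayer F (2026) Linear error bounds for HJB equations in finite horizon control problems. arXiv:2602.15215
2. Barles G, Souganidis PE (1991) Convergence of approximation schemes for fully nonlinear second order equations. Asymptotic Anal 4:271–283
3. Bourgain J (1988) Almost sure convergence and bounded entropy. Israel J Math 63:79–97
4. Camilli F, Siconolfi A (2003) Hamilton-Jacobi equations with measurable dependence on the state variable. Adv Differential Equations 8:733–768
5. Capuzzo Dolcetta I (1983) On a discrete approximation of the Hamilton-Jacobi equation of dynamic programming. Appl Math Optim 10:367–377
6. Capuzzo Dolcetta I, Ishii H (1984) Approximate solutions of the Bellman equation of deterministic control theory. Appl Math Optim 11:161–181
7. Cassels JWS (1957) An introduction to Diophantine approximation. Cambridge University Press, Cambridge
8. Deckelnick K, Elliott CM (2004) Uniqueness and error analysis for Hamilton-Jacobi equations with discontinuities. Interfaces Free Bound 6:329–349
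9. Festa A, Falcone M (2014) An approximation scheme for an eikonal equation with discontinuous coefficient. SIAM J Numer Anal 52:236–257
10. de Frutos J, Novo J (2021) Optimal bounds for numerical approximations of infinite horizon problems based on dynamic programming approach. arXiv:2111.07371
11. Jessen B (1934) On the approximation of Lebesgue integrals by Riemann sums. Ann of Math 35:248–251
12. Nikol'skii SM (1975) Approximation of functions of several variables and imbedding theorems. Springer, Berlin
13. Rudin W (1964) An arithmetic property of Riemann sums. Proc Amer Math Soc 15:321–324
14. Ruzsa IZ (1999) An analog of Freiman's theorem in groups. Astérisque 258:323–326
15. Sager S, Bock HG, Diehl M (2012) The integer approximation error in mixed-integer optimal control. Math Program 133:1–23
16. Soravia P (2002) Boundary value problems for Hamilton-Jacobi equations with discontinuous Lagrangian. Indiana Univ Math J 51:451–477
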